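# Recovering the switching signal from a single snapshot: an inverse reachability problem in systems biology

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many external signals steer a population of cells to the same mean and variance. We ask whether two signals can produce the same *distribution* of one species at one time, when the network and its rates are known. For mass action networks with reactions of order at most one and a single controlled inflow, we show that the reaction graph decides the answer. Either this distribution depends on finitely many linear functionals of the signal, or it determines every piecewise constant signal. Uniqueness also holds for a class of networks with arbitrary propensities and a passive reporter. We then ask how many cells are needed to recover a signal with finitely many levels on $K$ equal intervals. Any network whose reporter has uniformly exponential tails needs at least $e^{c\sqrt K}$ cells, and a network with two reactions attains this order. For the standard model of gene expression we prove that $\exp(K^{1/2+o(1)})$ cells are necessary and sufficient, and that the protein distribution determines every measurable signal.

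## I. Introduction

Light and concentration signals make it possible to drive biochemical networks inside living cells. Parise, Valcher and Lygeros [1] studied which combinations of mean and variance such a signal can reach. These moments retain very little of the signal. For example, when only transcription is controlled, ON–OFF signals reach exactly the same pairs as graded ones [1, Corollary 1].

A population measurement, however, returns a whole histogram. We call the distribution of the measured species at the final time the *snapshot*, and we pose the following question:

> *"Can two different signals lead to the same snapshot?"*

For a species that is only produced and degraded they can, because the snapshot is Poisson and records a single weighted average of the signal. We show that one catalytic step changes the answer. We distinguish two cases.

1. Suppose that the reactions follow mass action kinetics and have order at most one, and that the signal controls one reaction of order zero. Then the snapshot determines all piecewise constant signals if and only if the network contains an *amplifying* reaction, which is a condition on the reaction graph alone (Theorem 1). The number, times and sizes of the switchings need not be known.
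2. For generic propensities, we prove the same uniqueness when the measured species is a passive reporter that the signal turns on from a state of rest, under a nondegeneracy condition on the next transition (Theorem 2).

Experiments involve finitely many cells, which leads to a second question:

> *"How many cells must be measured to recover a signal that takes finitely many levels on $K$ equal intervals?"*

Without amplification, the networks in case 1 need at least $e^{cK}$ cells. No network whose reporter has uniformly exponential tails manages with fewer than $e^{c\sqrt K}$ (Theorem 3), and this order is attained (Corollary 1). For the mass action gene expression models of [1] with controlled transcription, the answer lies between $e^{c\sqrt{K\log K}}$ and $e^{C\sqrt K\log K}$ (Theorem 5). For these models we also describe the reachable snapshots exactly, and show that each comes from only one measurable signal (Theorem 4).

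*Comparison with the literature.* Monomolecular networks with time-varying inputs preserve Poisson distributions [2], [3]. They belong to the non-amplifying side of Theorem 1. Dattani and Barahona [4] solve the forward problem for driven transcription by means of Poisson mixtures, a representation that we also use. Joly-Smith, Wang and Hilfinger [5] infer features of upstream dynamics from the static variability of co-regulated reporters. To our knowledge, recovery of the signal itself has not been studied.

The closest results concern the recovery of past population sizes in genetics. Uniqueness from allele frequencies fails there in general [6]. Bhaskar and Song [7] prove it for histories whose difference has finitely many sign changes, and we borrow this hypothesis from them. Their proof applies Descartes' rule to an explicit Laplace transform. The kernel of a general reaction network has no such form, and we compare its tails at two different times instead. Sample size limits for the genetic problem are given in [8], [9].

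Our upper bound on the number of cells adapts an idea of Borwein, Erdélyi and Kós [10]: a polynomial of degree $O(\sqrt K)$ can isolate an endpoint of a grid of $K$ points. It also uses the inversion of a compound Poisson law, known as decompounding [11].

*Outline.* Section II introduces the model. Section III treats uniqueness and Section IV treats finite samples. Section V applies the results to gene expression.

*Notation.* The letters $c,C$ denote positive constants that may change from line to line. They never depend on $z$, $j$, $K$ or the number of cells, and from Section IV on they do not depend on the signals. We write $f\asymp g$ if $cg\le f\le Cg$, and $e_i$ for the $i$th unit vector.

## II. Snapshots of controlled reaction networks

### A. Signals and snapshots

Consider a stochastic reaction network with state $Z(t)\in\mathbb N^S$. As in [1], a measurable *signal* $u:[0,T]\to[0,1]$ multiplies the propensities of the controlled reactions. Signals that agree almost everywhere are identified. A *switching signal* is piecewise constant with finitely many pieces, and a signal is *ON–OFF* if its values lie in $\{0,1\}$.

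The network, its rates, the initial distribution and $T$ are fixed and known. Only the first species, called the *reporter*, is measured.

**Definition 1 (Snapshot).** The snapshot of $u$ is the law $\pi^u=(\pi^u_j)_{j\ge0}$ of $Y:=Z_1(T)$. Its generating function is $G_u(z):=\mathbb E[z^Y]$.

**Example 1 (Gene expression).** An mRNA $M$ and a protein $P$ obey
$$\emptyset\xrightarrow{k_ru(t)}M,\qquad M\xrightarrow{\gamma_r}\emptyset,\qquad M\xrightarrow{k_p}M+P .$$
Each protein then moves among finitely many forms, or is degraded, by first order reactions. The reporter is $P$ or any form that $P$ can reach, and cells start empty. This includes the basic model of [1] and its single-input extension with a fluorescent protein.

### B. The compound Poisson representation

**Assumption 1.** All reactions follow mass action kinetics, have positive rates and have order at most one. The only controlled reaction has order zero. It fires at rate $ku(t)$ and adds the vector $\nu\in\mathbb N^S$ to the state.

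The *free network* is obtained by deleting all reactions of order zero. It is a non-explosive multitype branching process [12]. Let $N(t)$ be its reporter count at time $t$, and set $q_j(t):=\mathbb P[N(t)=j]$ for the initial state $\nu$.

**Proposition 1.** Under Assumption 1, for $z\in[0,1]$,
$$G_u(z)=G_0(z)\exp\Big(\sum_{j\ge1}\mu_j^u(z^j-1)\Big),\qquad \mu_j^u:=k\int_0^Tu(T-t)q_j(t)\,dt, \tag{1}$$
where $G_0$ corresponds to the zero signal. Hence $\pi^u=\pi^v$ if and only if $\mu^u_j=\mu^v_j$ for all $j\ge1$.

*Proof.* The controlled firings form a Poisson process. Their descendants evolve independently of each other and of all other molecules. Mark each firing with the number of reporters that it leaves at time $T$. The numbers of firings with marks $j=1,2,\dots$ are independent Poisson variables with means $\mu_j^u$, which gives (1). Since $G_0>0$ on $(0,1]$, we can take logarithms and compare coefficients. ∎

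## III. Analysis of uniqueness

### A. Networks with affine propensities

Draw an arrow from species $i$ to species $l$ if some reaction with reactant $i$ has $l$ among its products. A species is *relevant* if it lies on a directed path, possibly of length zero, from a species present in $\nu$ to the reporter. The other species do not affect $q_j$, so we erase them from $\nu$ and from the free network.

A *class* is a strongly connected component of the remaining graph. Species outside a class that can be reached from it are *downstream* of it.

**Definition 2 (Amplification).** A reaction with a relevant reactant is *amplifying* if it produces at least two relevant molecules, at least one of which belongs to the class of the reactant. The network is amplifying if it has such a reaction.

Translation is amplifying in Example 1. It ceases to be so if the reporter is $M$, since $P$ is then irrelevant. The network $\emptyset\to M\to10P$ is not amplifying, although its protein count is not Poisson.

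We say that a function has *finitely many sign changes* if $[0,T]$ splits into finitely many intervals, on each of which it is almost everywhere nonnegative or almost everywhere nonpositive.

**Theorem 1 (Dichotomy).** Suppose that Assumption 1 holds.

1. If the network is not amplifying, there is an integer $B$ such that $\pi^u$ depends only on $\mu_1^u,\dots,\mu_B^u$. Every switching signal with values in $(0,1)$ shares its snapshot with infinitely many other switching signals.
2. If the network is amplifying, then $\pi^u\ne\pi^v$ whenever $u\ne v$ and $u-v$ has finitely many sign changes. In particular, distinct switching signals have distinct snapshots, and the snapshot of an ON–OFF switching signal is reached by no other measurable signal.

The main step is to show that an older firing leaves a heavier tail, even when the reporter is being degraded. For $z\ge1$ and an initial state $x$ of the free network, let
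$$F^x(t,z):=\mathbb E_x[z^{N(t)}]\in[1,\infty],\qquad F_i:=F^{e_i}.$$
By independence, $F^x=\prod_iF_i^{x_i}$.

Call a species *bounded* if no path, even of length zero, leads from it to the reactant of an amplifying reaction, and *unbounded* otherwise. A non-amplifying reaction replaces its reactant either by one molecule of the same class or by downstream molecules only. By induction over the classes, a molecule of a bounded species therefore has a bounded number of living descendants. So $F_i(t,z)\le z^C$ for every bounded species $i$.

**Proposition 2 (Comparison of tails).** Suppose that the network is amplifying and that $0<a<b$. There is no constant $C$ such that
$$F^\nu(b,z)\le CF^\nu(a,z)\quad\text{for all }z\ge1. \tag{2}$$

*Proof.* Write $x\Rightarrow y$ if a sequence of $d\ge0$ reactions leads from $x$ to a state that is componentwise at least $y$. The probability that exactly these reactions fire in a time $\delta\le b$ is at least $c\delta^d$. The Markov property gives
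$$F^x(t,z)\ge c\,(t-s)^dF^y(s,z),\qquad 0\le s<t\le b. \tag{3}$$
In particular, taking $d=0$,
$$F^x(s,z)\le CF^x(t,z),\qquad 0\le s\le t\le b. \tag{4}$$

Suppose that (2) holds, and set
$$z^\star:=\sup\{z\ge1\mid F_i(a,z)<\infty\text{ for all }i\}.$$
Since $\nu\Rightarrow e_i$ for every $i$, (2) and (3) imply
$$F_i(t,z)<\infty\quad\text{for all } i,\ t<b,\ 1\le z<z^\star. \tag{5}$$

*Case $z^\star=\infty$.* Call a state $x$ *fast* if $F^x(s,z)/F^x(t,z)\to0$ as $z\to\infty$, whenever $0<s<t<b$. By the product formula and (4), a state $x\ge e_i$ is fast if $e_i$ is fast. We prove that $e_i$ is fast for every unbounded species $i$, assuming by induction that this is known downstream of its class.

Suppose first that the class of $i$ contains the reactant of an amplifying reaction. Move to that reactant and fire the reaction. Then lead one product back to $i$ and another to the reporter. This shows that $e_i\Rightarrow e_i+e_1$. Since $F_1(0,z)=z$, (3) and (4) give, for fixed $s<t$,
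$$F_i(t,z)\ge cF_i(s,z)F_1(s,z)\ge czF_i(s,z).$$
Hence $e_i$ is fast.

Repeating such a cycle shows that $e_i\Rightarrow me_1$ for every $m$ and every unbounded species $i$. By (3) with $s=0$, the function $F_i(t,z)$ then grows faster than any power of $z$ when $t>0$.

Suppose now that the class of the unbounded species $i$ has no amplifying reaction. A molecule moves within the class until it is replaced by one of finitely many downstream states $y$, each of which satisfies $e_i\Rightarrow y$. Conditioning on this event and using (4), we get
$$F_i(s,z)\le z+C\sum_yF^y(s,z).$$
If $y$ contains an unbounded species, then $y$ is fast. For $s<s'<t$ we thus have $F^y(s,z)=o(F^y(s',z))$, while $F^y(s',z)\le CF_i(t,z)$ by (3). All other terms are bounded by a power of $z$. So every term is $o(F_i(t,z))$, and $e_i$ is fast.

The state $\nu$ contains an unbounded species and is therefore fast. Together with (4), this contradicts (2).

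*Case $z^\star<\infty$.* Let $\theta_r$ and $y_r$ be the rate and the product state of reaction $r$. Consider the backward equations
$$\dot f_i=\sum_{r\text{ with reactant }i}\theta_r\Big(\prod_lf_l^{(y_r)_l}-f_i\Big),\qquad f_1(0)=z,\quad f_i(0)=1\ (i\ne1). \tag{6}$$
Conditioning on the first reaction shows that the functions $F_i(\cdot,z)$ solve (6) as long as they are finite. They are the increasing limit of the iterates of the resulting integral equations, started from zero, since each iterate accounts for one more generation. Hence they lie below every nonnegative solution. The same holds for the subsystem formed by a class and the species downstream of it.

If all $F_i(a,z^\star)$ were finite, continuous dependence on the initial condition would give a positive solution of (6) on $[0,a]$ for some $z>z^\star$. This contradicts the definition of $z^\star$. Hence $F_i(a,z^\star)=\infty$ for some $i$, and in particular $z^\star>1$.

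Choose such an $i$ for which all species downstream of its class have finite values at $(a,z^\star)$. Suppose that no reaction of this class produces two molecules of the class. Its equations in (6) are then affine, with bounded coefficients on $[0,a]$ and with nonnegative off-diagonal and constant terms. They have a finite nonnegative solution, which is impossible. So some reaction produces two molecules of the class, and $e_i\Rightarrow2e_i$.

By (3), there are $c_0>0$ and $d$ such that
$$F_i(t,z)\ge c_0(t-s)^dF_i(s,z)^2 .$$
Set $\delta:=(b-a)/2$ and
$$t_m:=a+\delta(1-2^{-m}),\qquad \ell_m:=c_0\delta^d2^{-d(m+2)}F_i(t_m,z).$$
The preceding inequality reads $\ell_{m+1}\ge\ell_m^2$. By monotone convergence, $F_i(a,z)\to\infty$ as $z\uparrow z^\star$, so $\ell_0>1$ for some $z<z^\star$. For this $z$ we get $F_i(t_m,z)\to\infty$. Then $F_i(a+\delta,z)=\infty$ by (4), which contradicts (5). ∎

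*Proof of Theorem 1.* 1) All species are bounded, so $N(t)\le B$ for some $B$, and $\mu_j^u=0$ for $j>B$. Among the functions that are constant on each of $B+1$ given intervals, some $w\neq0$ is annihilated by the $B$ linear functionals $\mu_1,\dots,\mu_B$. For small $|\epsilon|$, the function $u+\epsilon w$ is a switching signal with the same snapshot as $u$.

2) Set $w(t):=u(T-t)-v(T-t)$. After exchanging $u$ and $v$ if necessary, there are $0<a<b<T$ such that $w\ge0$ almost everywhere on $[a,T]$ and $\int_b^Tw>0$.

Let $\lambda$ be the total reaction rate of the free network in the state $\nu$. Waiting in that state gives $q_j(t)\ge e^{-\lambda T}q_j(s)$ for $s\le t\le T$. If $\pi^u=\pi^v$, Proposition 1 yields, for every $j\ge1$,
$$0=\int_0^Tw(t)q_j(t)\,dt\ \ge\ e^{-\lambda T}q_j(b)\int_b^Tw(t)\,dt-ae^{\lambda T}q_j(a).$$
Thus $q_j(b)\le Cq_j(a)$ for all $j\ge1$. It follows that
$$F^\nu(b,z)\le1+CF^\nu(a,z)\le(1+C)F^\nu(a,z)$$
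for all $z\ge1$, which contradicts Proposition 2.

Finally, if $u$ is an ON–OFF switching signal and $v$ is any signal, then $u-v\ge0$ where $u=1$ and $u-v\le0$ where $u=0$. So $u-v$ has finitely many sign changes. ∎

### B. Networks with generic propensities

When molecules interact, (1) is no longer available. We recover the signal from the discontinuities of a mixing density instead.

**Assumption 2.** The species other than the reporter form a Markov chain $X(t)$ with arbitrary propensities, any of which may be controlled. This chain does not explode under switching signals. Moreover:

- (a) The reporter is initially absent. It is produced one molecule at a time at rate $h(X(t))$, and each molecule is degraded at rate $\gamma_p\ge0$. These reactions do not change $X$.
- (b) The chain starts in a state $x^0$ with $h(x^0)=0$. The only transition out of $x^0$ has rate $a_0u(t)$, with $a_0>0$, and leads to a state $x^1$ with $h(x^1)>0$.
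- (c) Every transition out of $x^1$ changes the value of $h$.

Conditions (b) and (c) involve only two states. Bimolecular reactions and feedback within $X$ are allowed.

**Theorem 2 (Passive reporters).** Under Assumption 2, distinct switching signals have distinct snapshots.

*Proof.* Set
$$U(s):=\int_0^su(t)\,dt,\qquad \Phi(s):=\int_s^Te^{-\gamma_p(T-t)}dt .$$
Let $s_1<\dots<s_m$ be the transition times of $X$ in $[0,T]$, and let $\Delta_1,\dots,\Delta_m$ be the corresponding increments of $h$. Whenever these exist, $\Delta_1=h(x^1)>0$ and $\Delta_2\ne0$. Given the path of $X$, the count $Y$ is Poisson with mean
$$\Lambda=\int_0^Th(X(t))e^{-\gamma_p(T-t)}dt=\sum_{i=1}^m\Delta_i\Phi(s_i).$$
Since $G_u(z)=\mathbb E[e^{-(1-z)\Lambda}]$, the snapshot determines the law of $\Lambda$. It therefore determines $U(T)$, because $\mathbb P[\Lambda=0]=e^{-a_0U(T)}$.

Write the total exit rate from $x^1$ as $a_1u(t)+d_1$. For $0<s<s'$ set
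$$H(s,s'):=a_0u(s)\exp\big(-a_0U(s)-a_1(U(s')-U(s))-d_1(s'-s)\big).$$
The paths with $m=1$ contribute to the law of $\Lambda$ the density
$$g_1(\xi)=\frac{H(s,T)}{\Delta_1|\Phi'(s)|}\quad\text{at }\xi=\Delta_1\Phi(s), \tag{7}$$
with $g_1(\xi)=0$ for $\xi>\Delta_1\Phi(0)$.

We claim that the paths with $m\ge2$ contribute a density that is continuous on $(0,\infty)$. Let $\omega$ describe the path from its second transition on. On $\{m\ge2\}$, the law of $(s_1,\omega)$ is $H(s_1,s_2)\,ds_1\,\Gamma(d\omega)$. Here $\Gamma$ is the rate of the second transition times $ds_2$ times the law of the subsequent path, so its total mass is at most $(a_1+d_1)T$. The density in question is
$$g_2(\xi)=\int\frac{H(s_1,s_2)}{\Delta_1|\Phi'(s_1)|}\,\Gamma(d\omega),$$
where $s_1=s_1(\xi,\omega)$ solves $\Lambda=\xi$. The integrand is zero if there is no solution in $(0,s_2)$.

The integrand is bounded. It is continuous at a given $\xi>0$ unless $s_1$ equals $0$, a switching time, or $s_2$. In the first two cases, $\Phi(s_2),\dots,\Phi(s_m)$ satisfy an affine equation in which $\Phi(s_2)$ has the nonzero coefficient $\Delta_2$. In the third case they satisfy
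$$(\Delta_1+\Delta_2)\Phi(s_2)+\sum_{i\ge3}\Delta_i\Phi(s_i)=\xi,$$
which either has a nonzero coefficient or has no solution.

There are countably many sequences of states, and for each of them $(s_2,\dots,s_m)$ has a density under $\Gamma$. The exceptional paths therefore form a $\Gamma$-null set. Dominated convergence proves the claim.

Consequently, the jumps of the density of $\Lambda$ on $(0,\infty)$ are those of (7). With the convention $u(0^-)=0$, the snapshot determines
$$\big(u(s^+)-u(s^-)\big)\,e^{(a_1-a_0)U(s)}\quad\text{for every }s\in[0,T).$$
Two switching signals with the same snapshot that agree before $s$ must then also agree just after $s$. Induction over their switching times shows that they coincide. ∎

## IV. Analysis of finite samples

Fix a finite set $\Sigma\subset[0,1]$ with at least two elements. Let $\mathcal S_K$ be the set of signals with values in $\Sigma$ that are constant on each of $K$ intervals of length $T/K$. All cells start from the same deterministic state.

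**Definition 3 (Required number of cells).** The number $n(K)$ is the least $n$ for which some decoder, given the reporter counts of $n$ independent cells, returns $u$ with probability at least $2/3$ for every $u\in\mathcal S_K$. If there is no such $n$, we set $n(K)=\infty$.

All bounds on $n(K)$ below are stated for sufficiently large $K$.

### A. Lower bounds

We use the following counting argument. Let $W$ be a discrete random variable such that the law of the data given $W$ does not depend on $u$. Suppose that, for every $u\in\mathcal S_K$, it lies in a fixed set $\mathcal W$ with probability at least $2/3$. Any decoder $\hat u$ as in Definition 3 then satisfies
$$\frac{2^K}3\le\sum_{u\in\mathcal S_K}\mathbb P_u[\hat u=u,\ W\in\mathcal W]\le\sum_{\omega\in\mathcal W}\sum_{u\in\mathcal S_K}\mathbb P[\hat u=u\mid W=\omega]\le|\mathcal W|. \tag{8}$$

**Theorem 3 (Lower bounds).**

1. For any network such that $\sup_u\mathbb E[e^{\beta Y}]<\infty$ for some $\beta>0$, we have $n(K)\ge e^{c\sqrt K}$.
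2. If Assumption 1 holds and the network is not amplifying, then $n(K)\ge e^{cK}$.

*Proof.* 1) Let $W$ be the histogram of the $n$ counts. Given $W$, the order of the counts is uniformly random. With probability at least $2/3$, no count exceeds $J:=\lceil C\log(n+1)\rceil$. By (8), $2^K/3\le(n+1)^{J+1}$, so $K\le C\log^2(n+1)$.

2) Let $W_j$ be the number of controlled firings, in all $n$ cells together, that leave exactly $j\ge1$ reporters at time $T$. Given $W=(W_j)_{j\ge1}$, these firings are assigned to the cells uniformly and independently. The contribution of all other molecules is independent of $W$ and $u$. Hence the law of the data given $W$ does not depend on $u$.

We have $W_j=0$ for $j>B$. By Markov's inequality, $\sum_jW_j\le3kTn$ with probability at least $2/3$. So (8) gives $2^K/3\le(3kTn+1)^B$. ∎

**Remark 1.** Part 1 covers every mass action network in which no reaction of order two or more increases the total number of molecules. This total then rises by bounded steps, at a rate bounded by an affine function of its value. The number of upward steps is dominated by a linear birth process with immigration, whose law is negative binomial.

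### B. An upper bound

The next assumption isolates the structure used by our decoder.

**Assumption 3.** Assumption 1 holds, cells start empty, and there are no uncontrolled reactions of order zero. Moreover,
$$q_j(t)=A_j^{-1}\,\mathbb E\big[\varphi(\Lambda(t))\Lambda(t)^j\big],\qquad j\ge1,\ t\in[0,T],$$
where:

- (a) $1\le A_1\le A_2\le\cdots$;
- (b) the random variables $\Lambda(t)$ satisfy $0\le\Lambda(t)\le\Psi(t)$ and $\mathbb P[\Lambda(t)=\Psi(t)]\ge c$;
- (c) $\Psi$ is continuously differentiable, $\Psi(0)=0$, and $\Psi'(t)\asymp t^\alpha$ on $[0,T]$ for some $\alpha\ge0$;
- (d) $c\le\varphi\le1$ on $[0,\Psi(T)]$.

**Proposition 3 (Decoding).** Under Assumption 3, there is a constant $C$ such that $n(K)\le e^{C\sqrt K}A_D^2$, where $D=\lceil C\sqrt K\rceil$.

*Proof.* Take distinct $u,v\in\mathcal S_K$ and set $w(t):=u(T-t)-v(T-t)$. Let $\tau=lT/K$ be the right endpoint of the last interval on which $w\ne0$. This interval has length $\tau/l$, and we may assume that $w\ge c$ on it. By (c), there are constants $c_1,c_2>0$, independent of $\tau$, such that
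$$c_1\frac{\tau-t}\tau\le1-\frac{\Psi(t)}{\Psi(\tau)}\le c_2\frac{\tau-t}\tau,\qquad0\le t\le\tau. \tag{9}$$

*Step 1: a polynomial that isolates the last interval.* For an integer $m\ge1$, the identity
$$R(\sin^2\theta)=\frac{\sin^2(m\theta)}{m^2\sin^2\theta}$$
defines a polynomial $R$ of degree $m-1$. On $[0,1]$ it satisfies $0\le R(y)\le\min\{1,(m^2y)^{-1}\}$. If $y\le1/(4m^2)$, then $\arcsin\sqrt y\le\pi/(4m)$, and hence $R(y)\ge8/\pi^2$. Set
$$Q(s):=sR(1-s)^2=\sum_{j=1}^{2m-1}b_js^j .$$
Then $0\le Q\le1$ on $[0,1]$, and
$$Q(1-y)\le\frac1{m^4y^2}\ \text{ for }0<y\le1,\qquad Q(1-y)\ge\frac14\ \text{ for }0\le y\le\frac1{4m^2}. \tag{10}$$

By Bernstein's lemma [13], a polynomial of degree $d$ that is bounded by $1$ on $[0,1]$ is bounded by $(3+\sqrt8)^d$ on the unit circle. Cauchy's estimate gives $|b_j|\le6^{2m}$.

Consider
$$I:=\int_0^\tau w(t)\,\mathbb E\big[\varphi(\Lambda(t))\,Q(\Lambda(t)/\Psi(\tau))\big]\,dt .$$
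The integrand is nonnegative on the last interval. If $4c_2m^2\ge l$, this interval contains all $t\le\tau$ with $\tau-t\le\tau/(4c_2m^2)$. By (b), (d), (9) and (10), these times contribute at least $c_3\tau/m^2$, for a constant $c_3>0$.

Since $\Lambda(t)\le\Psi(t)$, the contribution of all earlier intervals is at most, in absolute value,
$$\int_0^{\tau-\tau/l}\frac{\tau^2\,dt}{c_1^2m^4(\tau-t)^2}\le\frac{\tau l}{c_1^2m^4}.$$
Choosing $m=\lceil C\sqrt l\rceil$ with $C$ large, we obtain
$$I\ge\frac{c_3\tau}{2m^2}\ge\frac cK .$$

*Step 2: separation of the means $\mu_j$.* By Assumption 3,
$$kI=\sum_{j=1}^{2m-1}b_j\Psi(\tau)^{-j}A_j(\mu_j^u-\mu_j^v).$$
We have $\Psi(\tau)\ge c(l/K)^{\alpha+1}$ and $\sqrt l\log(K/l)\le C\sqrt K$. Hence $|b_j|\Psi(\tau)^{-j}\le e^{C\sqrt K}$ for all $j<2m$. With $D=\lceil C\sqrt K\rceil\ge2m$, it follows that
$$\max_{1\le j\le D}|\mu_j^u-\mu_j^v|\ge e^{-C\sqrt K}/A_D. \tag{11}$$

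*Step 3: separation of the snapshots.* Here $G_0=1$, so $\pi_0^u\ge e^{-kT}=:2r$. The polynomial $P_u(z):=\sum_{j=0}^D\pi_j^uz^j$ has real part at least $r$ on the disc $|z|\le r$. By (1), the $j$th Taylor coefficient of $\log P_u$ is $\mu_j^u$ for $1\le j\le D$. The same holds for $v$.

Let $\eta:=\max_{0\le j\le D}|\pi_j^u-\pi_j^v|$. On the disc,
$$|\log P_u-\log P_v|\le|P_u-P_v|/r\le2\eta/r .$$
Cauchy's estimate gives $|\mu_j^u-\mu_j^v|\le2\eta r^{-j-1}$ for $1\le j\le D$. By (11),
$$\eta\ge\eta_0:=e^{-C\sqrt K}/A_D .$$

*Step 4: the decoder.* Compute the empirical frequencies of the counts $0,\dots,D$. Return the signal in $\mathcal S_K$ whose probabilities are closest to them in the maximum norm. The answer is correct if every frequency has error below $\eta_0/2$. By Hoeffding's inequality, this fails with probability at most $2(D+1)e^{-n\eta_0^2/2}$. Thus any $n\ge2\eta_0^{-2}\log(6D+6)$ suffices. ∎

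**Corollary 1 (The general lower bound is attained).** Consider the network $\emptyset\to M$, $M\to2M+P$, with the first reaction controlled, reporter $P$ and empty initial state. Then $\log n(K)\asymp\sqrt K$.

*Proof.* Let $\theta$ be the rate of the second reaction. The count $N(t)$ is the number of births in a Yule process, so
$$q_j(t)=(1-\Psi(t))\Psi(t)^j,\qquad \Psi(t)=1-e^{-\theta t}.$$
Assumption 3 holds with $\Lambda=\Psi$, $\varphi(x)=1-x$, $A_j=1$ and $\alpha=0$. Apply Proposition 3, Theorem 3 and Remark 1. ∎

## V. The gene expression case study

We return to Example 1. Let $p(t)$ be the probability that a protein of age $t$ is in the reporter form, and set
$$\Psi(t):=k_p\int_0^tp(s)\,ds,\qquad L:=\Psi(T).$$
For instance, $p(t)=e^{-\gamma_pt}$ in the basic model of [1]. In general $p$ is an entry of a matrix exponential, so it is analytic, and it is positive for $t>0$. Hence $\Psi'(t)\asymp t^\alpha$ on $[0,T]$ for some integer $\alpha\ge0$.

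Consider an mRNA produced at time $T-t$, with lifetime $E$ exponentially distributed with rate $\gamma_r$. Given $E$, the number of reporters that it leaves at time $T$ is Poisson with mean
$$\Lambda(t)=\Psi(t)-\Psi(\max\{t-E,0\}). \tag{12}$$

### A. The reachable set of snapshots

For this model the restriction on sign changes can be removed. For $0<t<T$ define
$$b_u(\Psi(t)):=\frac{k_ru(T-t)e^{-\gamma_rt}}{\Psi'(t)},\qquad\kappa(\Psi(t)):=\frac{\gamma_re^{\gamma_rt}}{\Psi'(t)} .$$
Both functions are integrable on $(0,L)$. Let $\bar b$ denote $b_u$ for $u\equiv1$, and define
$$(Vb)(x):=\int_0^{L-x}\kappa(y)b(x+y)\,dy .$$

**Theorem 4 (Reachable snapshots).** In Example 1, a distribution is the snapshot of a measurable signal if and only if its generating function has the form
$$G(z)=\exp\Big(-\int_0^L\big(1-e^{-(1-z)x}\big)\rho(x)\,dx\Big),\qquad\rho=b+Vb,\quad0\le b\le\bar b. \tag{13}$$
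That signal is unique, and it is given by $b_u=\sum_{i\ge0}(-V)^i\rho$.

*Proof.* The mRNA in (12) survives with probability $e^{-\gamma_rt}$. It dies at age $t-s$ with density $\gamma_re^{-\gamma_r(t-s)}$. For a bounded measurable function $f$, it follows that
$$\mathbb E[f(\Lambda(t))]=e^{-\gamma_rt}\Big(f(\Psi(t))+\int_0^t\gamma_re^{\gamma_rs}f(\Psi(t)-\Psi(s))\,ds\Big).$$
Changing variables and applying Fubini's theorem, we obtain
$$k_r\int_0^Tu(T-t)\,\mathbb E[f(\Lambda(t))]\,dt=\int_0^Lf(x)\,(b_u+Vb_u)(x)\,dx .$$
For $f(x)=1-e^{-(1-z)x}$, the left side equals $-\log G_u(z)$ by (1). As $u$ ranges over all signals, $b_u$ ranges over all measurable functions between $0$ and $\bar b$. This proves (13).

The derivative of $\log G$ is the Laplace transform of $x\rho(x)$ at $1-z$, so $G$ determines $\rho$. In the norm $\int_0^L|b(x)|e^{\theta x}dx$, the operator $V$ has norm at most $\int_0^L\kappa(y)e^{-\theta y}dy$. This is smaller than one for large $\theta$. The equation $\rho=b+Vb$ therefore has a unique solution, given by the Neumann series. ∎

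**Remark 2.** ON–OFF and graded signals reach the same means and variances [1]. By Theorem 4, no ON–OFF signal reproduces the snapshot of a signal that takes intermediate values on a set of positive measure.

### B. The number of cells

**Theorem 5 (Cells needed for gene expression).** In Example 1, for all sufficiently large $K$,
$$e^{c\sqrt{K\log K}}\le n(K)\le e^{C\sqrt K\log K}.$$

*Proof.* By (12), Assumption 3 holds with $\varphi(x)=e^{-x}$ and $A_j=j!$, because $\mathbb P[\Lambda(t)=\Psi(t)]\ge e^{-\gamma_rT}$. Proposition 3 gives the upper bound.

For the lower bound, set $n=n(K)$. Theorem 3 and Remark 1 already give $\log n\ge c\sqrt K$. Take $W$ as in the proof of part 2 of that theorem. Since $\mu_j^u\le k_rTL^j/j!$, the choice $J:=\lceil C\log n/\log\log n\rceil$ ensures that
$$n\sum_{j>J}\mu_j^u\le1/6 .$$
With probability at least $2/3$, we therefore have $W_j=0$ for all $j>J$ and $\sum_jW_j\le6k_rTn$. By (8), $2^K/3\le(6k_rTn+1)^J$. Hence
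$$\log^2n\ge cK\log\log n\ge cK\log K. \qquad ∎$$

Measuring the mRNA instead would require at least $e^{cK}$ cells, by Theorem 3. For large $K$ the protein is thus the more informative measurement, although it lies further from the signal.

### C. Saturation

Finally, consider the Michaelis–Menten variant in [1]. Cells start empty and translation has propensity $h(m)=\tilde k_p\,am/(b+am)$, where $m$ is the mRNA count. Assumption 2 holds with $X=M$, $x^0=0$ and $x^1=1$, because $h(0)=0$ and $h$ is strictly increasing. By Theorem 2, the protein snapshot determines every switching signal in this model as well.

## VI. Conclusion

We have: i) characterized the first order networks with one controlled inflow whose snapshot determines every switching signal, ii) proved uniqueness for a class of networks with generic propensities, iii) shown that $\exp(\Theta(\sqrt K))$ is the smallest number of cells achievable by networks with uniformly exponential tails, and iv) described the reachable snapshots of the gene expression model, which attains the exponent $1/2$ up to logarithms.

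We have not decided whether every amplifying network separates all measurable signals, or whether every such network attains the exponent $1/2$. The two exponents in Theorem 5 also differ by a factor $\sqrt{\log K}$.
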